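# Hardness of exact power indices for plurality-voting ensembles that abstain

Claude

*Autonomous unpublished manuscript*

## Abstract

The Banzhaf and Shapley values of the classifiers in a plurality-voting ensemble can be computed exactly in polynomial time, for any number of classes. This result of Sarpe, Georgakopoulos and Gionis builds on the symmetry of hard, unweighted votes. We ask how far that symmetry reaches, and show that one standard addition to the ensemble makes both indices intractable: abstaining when the entropy of the votes exceeds a threshold. If the threshold is part of the input, both indices are #P-hard on a single test point. They remain #P-hard, under reductions with polynomial advice, for *every fixed positive threshold*. The input is then only a list of vote counts, written in unary. In contrast, abstention based on vote share, margin or Gini impurity admits polynomial-time algorithms. For arbitrary symmetric abstention rules, $n$ classifiers can be handled in time $2^{O(\sqrt n)}$, which is optimal under the exponential time hypothesis. Our reductions encode perfect matchings in the prime factors of vote counts, and show that polynomially many votes can adjust an entropy with exponential precision.

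## 1 Introduction

A plurality-voting ensemble outputs the class chosen by the largest number of its base classifiers. The votes also indicate how reliable this output is, so ensembles are often allowed to *abstain* when their members disagree. A common measure of disagreement is the *vote entropy*, the Shannon entropy of the empirical distribution of the votes [5]. It is used, for example, to decide whether to trust the answers sampled from a language model [9].

*Power indices*, such as the Banzhaf and Shapley values, attribute the performance of an ensemble to its members. They are sums over exponentially many coalitions. Nevertheless, Sarpe, Georgakopoulos and Gionis [17] compute both exactly for plurality voting with random tie-breaking. With $n$ classifiers and $\ell$ classes, their algorithms use $O(n\ell^2)$ and $O(n^3\ell)$ operations per test point. Their starting point is that classifiers with the same vote are interchangeable.

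This symmetry is strong. Up to relabeling, a test point is a partition of the integer $n$ with one marked class, so there are only $2^{O(\sqrt n)}$ different instances. There are no weights in which to encode a knapsack problem, and no ballot links two classes. One might therefore expect exact computation to extend to every natural rule that depends only on the vote counts.

We show that it does not. We first prove that both indices are #P-hard for an ensemble that abstains when its vote entropy exceeds a given threshold (Theorem 3.3). We then prove our main result: hardness persists for every *fixed* positive threshold, under reductions with polynomial advice (Theorem 3.4). For instance, unless the polynomial hierarchy collapses, neither index has a polynomial-time algorithm for the rule "output the plurality class if the vote entropy is at most one bit."

Two simpler results locate this lower bound. Polynomial time does extend to several other common measures of disagreement (Theorem 3.5). Symmetry alone yields time $2^{O(\sqrt n)}$ and, under the exponential time hypothesis (ETH), nothing better (Theorem 3.6).

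Our proofs use the arithmetic of entropy. For a fixed number of votes, the entropy of the counts $c_j$ determines the integer $\prod_j c_j^{c_j}$. One equation on the entropy is thus a system of equations, one for each prime, and we use this system to describe the perfect matchings of a graph. For a fixed threshold, we add classifiers that move the relevant entropy to within an exponentially small distance of the threshold. We then remove their unwanted contributions by counting modulo a prime.

## 2 Related work

Closest to our work is [17], whose game is ours without abstention. Rozemberczki and Sarkar [16] earlier approximated Shapley values for ensembles of binary classifiers. Classification with a reject option goes back to Chow [4].

The hardness results that we know for related voting problems use weights or richer ballots. Power indices of weighted majority games are #P-hard with binary weights [7, 15], but are computable in polynomial time with unary weights. Recent results for nearest-neighbor classifiers also use weights [13, 20]. Wojtas et al. [19] and Imber and Kimelfeld [10] count the subsets of voters that elect a given candidate. They obtain polynomial time for plurality, and #P-hardness for rules such as 2-approval, whose ballots can represent the edges of a graph. To our knowledge, ours is the first hardness result for power indices under a standard rule with unweighted, single-class votes.

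Kovačević, Stanojević and Šenk [12] show that optimizing entropy over polytopes of distributions is NP-hard. Their instances are encoded in linear constraints, which our setting does not provide.

We borrow several tools. Interpolation in counting reductions is due to Valiant [18]. Lemma 4.3 uses the classical pigeonhole construction of polynomials with small coefficients and a high-order zero at 1 [3]. Its last step is the degree argument of Ehlich–Zeller and Rivlin–Cheney, as used by Nisan and Szegedy [14]. Theorem 3.5 adapts the class-by-class computation of [17]; similar recursions, with rounding, are used for goodness-of-fit tests [1].

## 3 Preliminaries

Consider $n$ classifiers, each voting for one of the labels $y_1,\dots,y_\ell$ on a test point with true label $y_1$. Let $n_j$ be the number of votes for $y_j$. The *profile* of a coalition $S\subseteq[n]$ is the vector $\mathbf c=(c_1,\dots,c_\ell)$ of its vote counts, and $|\mathbf c|=\sum_jc_j$. An input lists the $n$ votes.

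**Definition 3.1.** For a characteristic function $v$, let
$$\psi_i=\sum_{S\ni i}\lambda_n(|S|)\,\big(v(S)-v(S\setminus\{i\})\big).$$
This is the *Banzhaf value* $\beta_i$ if $\lambda_n(s)=2^{1-n}$, and the *Shapley value* $\phi_i$ if $\lambda_n(s)=(s-1)!\,(n-s)!/n!$.

Both indices are linear in $v$, so their values on a dataset are averages over its points. We therefore consider a single point.

Let $\mathcal M(S)$ be the set of labels with the most votes in $S$. The game of [17] has $v_{\mathsf{MC}}(S)=1/|\mathcal M(S)|$ if $S\ne\emptyset$ and $y_1\in\mathcal M(S)$, and $v_{\mathsf{MC}}(S)=0$ otherwise. Throughout, we fix any rational reward $\rho\in[0,1)$ for abstaining.

**Definition 3.2.** A *reject option* accepts or rejects each nonempty coalition, depending only on the multiset of its nonzero vote counts. Its game has $v(\emptyset)=0$ and
$$v(S)=\begin{cases}v_{\mathsf{MC}}(S)&\text{if $S$ is accepted,}\\ \rho&\text{if $S$ is rejected.}\end{cases}$$

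**The entropy rule.** Let $f(x)=x\ln x$, with $f(0)=0$ and $0^0=1$. The vote entropy is
$$H(\mathbf c)=\ln|\mathbf c|-\frac1{|\mathbf c|}\sum_jf(c_j).$$
We write $v_\tau$ for the game that accepts a coalition exactly when $H(\mathbf c)\le\tau$.

**Theorem 3.3.** *Let $\psi\in\{\beta,\phi\}$. Given the votes and a rational $\tau>0$, computing $\psi_i$ for a correct classifier $i$ in $v_\tau$ is #P-hard under polynomial-time Turing reductions. This holds even if all incorrect labels receive the same number of votes.*

In this theorem the threshold carries most of the instance. Our main result takes it out of the input.

**Theorem 3.4.** *Fix any real $\tau>0$ and $\psi\in\{\beta,\phi\}$. Given the votes, computing $\psi_i$ for a correct classifier $i$ in $v_\tau$ is #P-hard under polynomial-time Turing reductions with polynomial advice. Hence this problem has no polynomial-time algorithm unless $\#\mathrm P\subseteq\mathrm{FP}/\mathrm{poly}$.*

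As usual, the advice depends only on the input length. The stated inclusion would collapse the polynomial hierarchy, by the Karp–Lipton theorem. The difficulty does not come from evaluating the game: for $\tau=\ln2$, a coalition of size $s$ is accepted exactly when $s^s\le2^s\prod_jc_j^{c_j}$.

**Other reject options.** The next two results give the corresponding upper bounds.

**Theorem 3.5.** *Let $\theta:\{0,\dots,n\}\to\{0,\dots,Z\}$ be given. Suppose acceptance can be decided in polynomial time from $|\mathbf c|$, the two largest entries of $\mathbf c$, and $\sum_j\theta(c_j)$. Then both indices can be computed exactly in time polynomial in $n$, $\ell$ and $Z$.*

This covers the winner's vote share, the margin of victory, and the Gini impurity, for which $\theta(x)=x^2$. With $\theta(x)=\lfloor f(x)/\varepsilon\rfloor$, it also covers a rounded entropy rule that agrees with $v_\tau$ whenever $|H-\tau|>2\varepsilon$. The time is then polynomial in $1/\varepsilon$.

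**Theorem 3.6.** *For a reject option given by a circuit of size $z$, both indices can be computed in time $2^{O(\sqrt n)}z^{O(1)}$. Under ETH, neither can be computed in time $2^{o(\sqrt n)}z^{O(1)}$.*

## 4 Methods

We reduce from computing the number $\mathrm{pm}(\Gamma)$ of perfect matchings of a simple cubic graph $\Gamma$ on $\nu$ vertices, which is #P-hard [6]. Small graphs are solved directly, so we assume that $\nu$ is large. We set
$$P=\nu^6,\qquad L=3\nu,\qquad G=LP^3,\qquad \eta=2^{-G^3}.$$
All proofs are in Appendix B.

### 4.1 Threshold given in the input

**Intuition.** Regard a label that receives $qr$ votes, for primes $q$ and $r$, as an edge between $q$ and $r$. The exponent of $q$ in $\prod_jc_j^{c_j}$ is then $q$ times the sum of the neighbors of $q$. Prescribing the entropy prescribes all these sums at once. We give each vertex of $\Gamma$ two primes, and choose the sums so that the only remaining freedom is a perfect matching.

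**Lemma 4.1.** *From $\Gamma$ one can compute in polynomial time positive integers $\sigma\le1.21LP^2$ and $T\le G^\sigma$, where $T$ has no prime factor above $1.1P$, such that the set*
$$\mathcal S=\Big\{\mathbf g\in\{0,\dots,P^3-1\}^L:\ |\mathbf g|=\sigma,\ \prod_jg_j^{g_j}=T\Big\}$$
*has exactly $L!\,\mathrm{pm}(\Gamma)$ elements.*

Power indices count coalitions rather than profiles. If $L$ labels receive $N$ votes each, the number of coalitions with profile in $\mathcal S$ is
$$W(N)=\sum_{\mathbf g\in\mathcal S}\prod_j\binom N{g_j}.$$
Different matchings have different weights in this sum. However, $W$ is a polynomial in $N$, and all the weights coincide at $N=-1$. Let $\mathcal N=\{2P^2,\dots,2P^2+\sigma\}$; all its elements are below $P^3$.

**Corollary 4.2.** *The number $L!\,\mathrm{pm}(\Gamma)$ is an integer linear combination of the values $W(N)$, $N\in\mathcal N$, with coefficients computable in polynomial time.*

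Two thresholds, one on each side of a suitable entropy value, reveal $W(N)$. This gives Theorem 3.3.

### 4.2 Fixed threshold

**Intuition.** Since the threshold cannot move, we move the entropy. We add *padding labels* in two ways, which place the target coalitions just inside and just outside the accepted region. This raises three difficulties.

1. The padding must be exponentially precise while using only polynomially many votes.
2. Coalitions may omit padding classifiers. We give each padding label a multiple of $p$ votes, for a prime $p$. Coalitions that omit between $1$ and $p-1$ padding classifiers then cancel modulo $p$. Those that omit more are always accepted, provided they contain enough correct classifiers.
3. We must discard coalitions with too few correct classifiers, and keep all other non-target coalitions with full padding away from the threshold.

#### 4.2.1 Adjusting the entropy

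Replacing two vote counts $x+1,x+1$ by $x,x+2$ preserves their total and changes $\sum_jf(c_j)$ by
$$\gamma(x)=f(x+2)-2f(x+1)+f(x).$$
We show that these increments cannot all lie close to one grid, even an exponentially fine one. Write $\|\cdot\|$ for the distance to the nearest integer.

**Lemma 4.3.** *Let $K\ge10$ be an integer and $D=K^3$. For every real $t\in[1/2,2^K]$ there is an integer $x\in[0,500D^7]$ with $\|t\gamma(x)\|>1/(8D)$.*

It follows that short combinations of the increments are exponentially dense. For a list $\mathbf d$ of nonnegative integers, let $F(\mathbf d)=\sum_jf(d_j)$.

**Lemma 4.4.** *There is an integer constant $C\ge2$ such that, for every large $K$, there are a list $\mathbf d^0$ with sum $M_0\le K^C$ and an advice string of length $K^{O(1)}$ with the following property. Given the advice and a rational $\xi\in[-K,K]$, one can compute in polynomial time a list $\mathbf d$ with sum $M_0$ such that*
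$$|F(\mathbf d)-F(\mathbf d^0)-\xi|\le2^{-K}.$$

#### 4.2.2 Isolating the target coalitions

A coalition is accepted exactly when its *slack*
$$\Phi(\mathbf c)=\tau|\mathbf c|-f(|\mathbf c|)+\sum_jf(c_j)$$
is nonnegative. The target coalitions will have $a$ correct classifiers and $b$ classifiers in total. Suppose these numbers change by $\alpha$ and $\Delta$, while $\prod_{j\ge2}c_j^{c_j}$ is multiplied by $r$. The slack then changes by
$$\Lambda(\alpha,\Delta,r)=\tau\Delta+f(a+\alpha)-f(a)-f(b+\Delta)+f(b)+\ln r.$$
We call $(a,b)$ *separated* if $|\Lambda(\alpha,\Delta,r)|\ge\eta$ for every $(\alpha,\Delta,r)\ne(0,0,1)$ in the following range: $\alpha,\Delta$ are integers in $[-G^2,G^2]$, and $r$ is a ratio of positive integers that are at most $G^G$.

**Lemma 4.5.** *Fix a constant $C'$, let $G$ be large, and let $G^3\le p\le G^{C'}$. For $e\in\{2,3\}$, let $a_e\in[p^e,2p^e]$ be prime and let $b_e\in[a_e+p,\,3a_e/2]$ be an integer. Then at least one of $(a_2,b_2)$ and $(a_3,b_3)$ is separated.*

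Finally, fix a set $I$ of $m$ incorrect classifiers. Let $V(c,k)$ be the sum of $v(S)$ over the coalitions $S$ that consist of $c$ specified correct classifiers and all but $k$ members of $I$. Put $\delta(c,k)=V(c+1,k)-V(c,k)$. Let $\psi(x)$ be the index of a correct classifier in the ensemble formed by $I$ and $x+1$ correct classifiers.

A rational number is *$p$-integral* if its reduced denominator is prime to $p$. Such numbers can be reduced modulo $p$.

**Lemma 4.6.** *Let $1\le\kappa\le m$ and $\kappa<a\le B$, and put $w=a-\kappa$. Suppose $\delta(c,k)=0$ for all $c>B$. Let $p>\kappa$ be a prime with no multiple in $(w,B]$. From $\psi(0),\dots,\psi(B+m)$ one can compute in polynomial time*
$$\sum_{c=w}^{B}\sum_{k=0}^m\omega(c,k)\,\delta(c,k),$$
*where the $\omega(c,k)$ are explicit $p$-integral weights that depend only on $\psi,m,a,\kappa$ and satisfy*
$$\omega(a,\kappa)\not\equiv0\pmod p,\qquad \omega(a-1,\kappa)=0.$$

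The difference between these sums for the two paddings gives $W(N)$ modulo $p$. The Chinese remainder theorem then yields Theorem 3.4.

## 5 Conclusions

Polynomial-time exact attribution for plurality-voting ensembles extends to abstention by vote share, margin and Gini impurity. Under standard assumptions, it does not extend to abstention by vote entropy, at any positive threshold. Three questions remain open: (i) whether the advice in Theorem 3.4 can be removed; (ii) whether the entropy rule itself requires time $2^{\Omega(\sqrt n)}$; and (iii) whether Rényi entropies of non-integer order are also hard.

## Limitations

- The lower bounds concern exact values under a sharp threshold. Additive approximation by sampling remains efficient, as does the rounded rule of Theorem 3.5.
- The number of labels must grow. For fixed $\ell$, there are only $(n+1)^\ell$ profiles to enumerate.
- The reduction for Theorem 3.4 is non-uniform. We prove that the advice of Lemma 4.4 exists, but do not know how to find it in polynomial time.
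- The reductions have high polynomial degree and say little about small ensembles.

## A Background

Besides the prime number theorem and the bound $2^{O(\sqrt n)}$ on the number of partitions of $n$, we use the following results. ETH [11] implies that 3-SAT on $t$ variables has no $2^{o(t)}$-time algorithm.

**Fact A.1** (Dagum and Luby [6]). Counting perfect matchings in simple 3-regular bipartite graphs is #P-hard.

**Fact A.2** (Markov's inequality). A real polynomial $Q$ of degree at most $d$ satisfies
$$\max_{[X,Y]}|Q'|\le\frac{2d^2}{Y-X}\max_{[X,Y]}|Q|.$$

**Fact A.3** (Erdős and Turán [8]). For a random variable $U$ in $\mathbb R/\mathbb Z$, an arc $A$ and an integer $J\ge1$,
$$\big|\Pr[U\in A]-|A|\big|=O\Big(\frac1J+\sum_{j=1}^J\frac{|\mathbb E\,e^{2\pi ijU}|}{j}\Big),$$
with an absolute implied constant.

**Fact A.4** (Baker and Wüstholz [2], rational case). For each $k$ there is a constant $C_k$ with the following property. For $i\le k$, let $r_i$ be a ratio of positive integers that are at most $A_i$, and let $b_i$ be an integer with $|b_i|\le B$, where $A_i,B\ge3$. Then $\sum_ib_i\ln r_i$ is either zero or has absolute value at least $\exp(-C_k\ln B\prod_i\ln A_i)$.

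## B Proofs of main results

We write $\mathrm{ord}_q(r)$ for the exponent of a prime $q$ in a positive rational $r$.

### B.1 Proofs of Section 4.1

**Proof of Lemma 4.1.**

*Choosing the primes.* The interval $[P,1.1P]$ contains $\Omega(P/\ln P)$ primes. By averaging over differences, there is an even $h>0$ for which it contains $\Omega(P/\ln^2P)$ pairs of primes $(q,q+h)$. We choose $\nu$ of these pairs, $(q_u,q_u')$ with $q'_u=q_u+h$, so that the following holds.

$(*)$ For $j\in\{0,1,2,3\}$, the number $q_u+q_v+q_w+jh$ determines $j$ and the multiset $\{u,v,w\}$.

The choice is greedy. One pair alone satisfies $(*)$. Suppose that adding $q_t$ creates an equality that violates $(*)$. Then $q_t$ has different multiplicities on its two sides, since otherwise replacing $q_t$ by $q_1$ would give an earlier violation. There are $O(\nu^5)$ such equations, and each excludes at most one value of $q_t$. As $P/\ln^2P\gg\nu^5$, a valid choice exists.

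All these numbers are polynomial in $\nu$, so exhaustive search takes polynomial time. By $(*)$, the $2\nu$ primes are distinct.

*The target.* For a vertex $u$, let $s_u$ be the sum of $q_v$ over its three neighbors $v$. Define
$$T=\prod_u q_u^{\,q_u(s_u+2h)}\,(q_u')^{\,q_u'(s_u+h)},$$
and let $2\sigma$ be the sum of all the exponents. This sum is even, since $h$ is even. Both $s_u+h$ and $s_u+2h$ lie in $[3P,3.3P]$. Hence $\sigma\le1.21LP^2$ and $T\le(1.1P)^{2\sigma}\le G^\sigma$.

*From profiles to matchings.* Let $\mathbf g\in\mathcal S$. Every prime factor of a nonzero $g_j$ divides $T$, and so is at least $P$. Since $g_j<P^3$, its number $k_j$ of prime factors, counted with multiplicity, is at most 2. Counting the prime factors of $T$ gives
$$\sum_{g_j>0}g_jk_j=2\sigma=2\sum_jg_j.$$
Thus $k_j=2$ whenever $g_j>0$.

View the nonzero entries as the edges of a multigraph on the $2\nu$ primes. A loop counts its endpoint twice as a neighbor. Then $\mathrm{ord}_q(\prod_jg_j^{g_j})$ equals $q$ times the sum of the neighbors of $q$.

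The neighbors of $q_u$ therefore sum to $s_u+2h$. There are exactly three of them, since each lies in $[P,1.1P]$. By $(*)$, there is one in each pair $\{q_v,q'_v\}$ with $v$ adjacent to $u$, and exactly two have the form $q_v'$. The same holds for $q'_u$, with exactly one of the form $q_v'$.

Consequently, each edge $uv$ of $\Gamma$ contributes either the *parallel* entries $q_uq_v,\ q'_uq'_v$ or the *crossed* entries $q_uq'_v,\ q'_uq_v$, and there are no other nonzero entries. Exactly one edge at each vertex is parallel. So the parallel edges form a perfect matching.

*From matchings to profiles.* Conversely, each perfect matching gives $3\nu=L$ distinct entries below $P^3$ with the required neighbor sums. They satisfy $\prod_jg_j^{g_j}=T$, and counting prime factors gives $|\mathbf g|=\sigma$. The entries can be ordered in $L!$ ways. ∎

**Proof of Corollary 4.2.** The polynomial $W$ has degree at most $\sigma$. Since $\binom{-1}{g}=(-1)^g$, we have $W(-1)=(-1)^\sigma L!\,\mathrm{pm}(\Gamma)$. Newton's interpolation formula gives
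$$W(-1)=\sum_{j=0}^\sigma\binom{-1-2P^2}{j}\sum_{i=0}^j(-1)^{j-i}\binom ji\,W(2P^2+i),$$
and all the coefficients are integers. ∎

**Proof of Theorem 3.3.** Choose a prime $a\in(G,2G]$. Let $b=a+\sigma$ and
$$H^*=\ln b-\frac{f(a)+\ln T}{b}.$$
Since $T\le a^\sigma$, we have $H^*\ge\ln(b/a)>\eta$. For $N\in\mathcal N$, take $a$ correct classifiers and $L$ incorrect labels with $N$ votes each. Note that $LN<a$.

Consider a nonempty coalition with profile $(c,\mathbf g)$, size $s$ and entropy $H$. Write $H$ and $H^*$ as rational combinations of logarithms of primes; these logarithms are linearly independent over $\mathbb Q$. The coefficient of $\ln a$ in $H^*$ is $-a/b$. In $H$ it is nonnegative unless $c=a<s$, in which case it is $-a/s$. Hence $H=H^*$ forces $c=a$ and $s=b$. It follows that $H=H^*$ if and only if $c=a$ and $\mathbf g\in\mathcal S$.

Since $s,b\le3G$, the number $sb(H-H^*)$ is the logarithm of a ratio of positive integers that are at most $(3G)^{18G^2}$. So $H\neq H^*$ implies
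$$|H-H^*|\ge(3G)^{-18G^2-2}>\eta.$$

Compute rationals $\tau^-<H^*<\tau^+$, both within $\eta$ of $H^*$. The function $v_{\tau^+}-v_{\tau^-}$ equals $1-\rho$ on the $W(N)$ coalitions with entropy $H^*$, and vanishes elsewhere. These coalitions have size $b$ and contain every correct classifier. The two indices of a correct classifier therefore differ by $(1-\rho)\lambda_n(b)W(N)$. Corollary 4.2 completes the reduction. ∎

### B.2 Proofs of Section 4.2.1

**Proof of Lemma 4.3.** Since $f''(x)=1/x$,
$$\gamma(x)=\int_0^1\!\!\int_0^1\frac{ds\,ds'}{x+s+s'},\qquad\text{and so}\qquad \frac1{x+2}\le\gamma(x)\le\frac1x\quad(x>0).\tag{1}$$
Let $\varepsilon=1/(8D)$, $X=2D^3$ and $Y=X+200D^4X$. If $t\le X$, then $x=\lceil4t\rceil$ gives $t\gamma(x)\in[1/10,1/4]$, as required.

Now let $t>X$ and suppose that the claim fails. Then there are integers $m(x)$ with $|m(x)-t\gamma(x)|\le\varepsilon$ for all integers $0\le x\le Y+2D^3$. Let $E$ denote the shift operator, $(Em)(x)=m(x+1)$.

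*Step 1: exact recurrences.* There are $2^{D+1}$ subsets of $\{0,\dots,D\}$. Their vectors of power sums of orders $0,\dots,K-1$ take at most $(D+2)^{K^2}<2^D$ values. Subtracting two subsets with equal power sums gives a nonzero polynomial $A(z)=\sum_ia_iz^i$ of degree at most $D$, with $a_i\in\{-1,0,1\}$ and
$$\sum_ia_ii^j=0\qquad(0\le j<K).$$
These equations say that $(z-1)^K$ divides $A$. We may therefore divide by a power of $z$ and assume $A(0)\ne0$.

Let $y\ge X$ and $u\in\{1,\dots,D+1\}$, so that $uD/y\le1/4$. Expand $1/(y+ui)$ as a geometric series in $ui/y$, with remainder. The first $K$ terms cancel in the sum over $i$, which leaves
$$\Big|\sum_i\frac{a_i}{y+ui}\Big|=\Big|\sum_i\frac{a_i(-ui/y)^K}{y+ui}\Big|\le4^{-K}.$$
By (1), we get $|A(E^u)m(x)|\le t4^{-K}+(D+1)\varepsilon<1$ for $X\le x\le Y+D^3$. The left side is an integer, so
$$A(E^u)m(x)=0\qquad(1\le u\le D+1,\quad X\le x\le Y+D^3).\tag{2}$$

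*Step 2: a recurrence whose roots are roots of unity.* Let $z_0$ be a common root of the polynomials $A(z^u)$, $1\le u\le D+1$. Then $z_0\neq0$, and $z_0,z_0^2,\dots,z_0^{D+1}$ are all roots of $A$. Two of them coincide, so $z_0$ is a root of unity of order at most $D$. The greatest common divisor of these polynomials has degree at most $D$, and therefore divides
$$R(z)=\prod_{u=1}^D(z^u-1)^D,\qquad\text{where }\deg R\le D^3.$$
Write $R(z)=\sum_{u=1}^{D+1}U_u(z)A(z^u)$ with $U_u\in\mathbb Q[z]$. Reducing $U_u$ modulo $A(z)$ for $u\ge2$, and adjusting $U_1$, we may assume that every $U_u$ has degree at most $D^3$. By (2), $R(E)m(x)=0$ for $X\le x\le Y$.

*Step 3: an impossible polynomial.* Up to a constant factor, $R(z)=(z-1)^{D^2}S(z)$, where $S$ has nonnegative coefficients that sum to 1. Thus the differences of order $D^2$ of $S(E)m$ vanish on $[X,Y]$. So $(X/t)\,S(E)m$ agrees on the integers of $[X,Y]$ with a polynomial $Q$ of degree less than $D^2$. Since $S(E)$ is an average of shifts by at most $D^3$, the bounds in (1) give, at these integers,
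$$\frac X{x+D^3+2}-\varepsilon\le Q(x)\le\frac Xx+\varepsilon.$$

Let $\mu=\max_{[X,Y]}|Q'|$. We have $Q(X)-Q(8X)\ge1/4$, so $\mu\ge1/(28X)$. On the other hand, $|Q|\le2$ at the integers of $[X,Y]$, so $|Q|\le2+\mu/2$ on the whole interval. Fact A.2 gives $\mu\le(4+\mu)/(200X)$. Hence $\mu\le4/(200X-1)<1/(28X)$, a contradiction. ∎

**Proof of Lemma 4.4.** Apply Lemma 4.3 with $4K$ in place of $K$. We obtain $J$ and $1/\varepsilon$, both polynomial in $K$, such that every $t\in[1/2,16^K]$ satisfies $\|t\gamma(x)\|>\varepsilon$ for some $x\in\{0,\dots,J\}$.

*Existence of short combinations.* Let $m=\lceil2K/\varepsilon^2\rceil$, and let $\zeta_0,\dots,\zeta_J$ be independent copies of $\mathrm{Bin}(2m,1/2)-m$. Put
$$U=\frac1{\gamma(0)}\sum_x\zeta_x\gamma(x)\bmod1,\qquad\text{where }\gamma(0)=2\ln2.$$
For $1\le j\le16^K$, set $t=j/\gamma(0)$. Using $|\cos\pi y|\le e^{-\|y\|^2}$, we get
$$|\mathbb E\,e^{2\pi ijU}|=\prod_x\cos^{2m}\big(\pi t\gamma(x)\big)\le e^{-2m\varepsilon^2}\le e^{-4K}.$$
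The error term in Fact A.3 is thus $O(16^{-K}+Ke^{-4K})$. For large $K$, every arc of length $4^{-K}$ has positive probability.

Given $\xi\in[0,1]$, take an outcome in the arc centered at $\xi/\gamma(0)$. Then $\sum_x\zeta_x\gamma(x)-\xi$ is within $4^{-K}$ of an integer multiple of $\gamma(0)$. We absorb this multiple into $\zeta_0$. As $0<\gamma(x)\le\gamma(0)$, this yields an integer vector with polynomially bounded entries and
$$\Big|\sum_x\zeta_x\gamma(x)-\xi\Big|\le4^{-K}.$$

*The advice.* Store one such vector for each of the numbers $1,\frac12,\dots,2^{-K-1}$. By binary expansion, every $\xi\in[-K,K]$ is within $2^{-K-1}$ of a signed sum of at most $2K+1$ of these numbers, with repetition allowed. The corresponding sum of vectors is a vector $\zeta$ with
$$\Big|\sum_x\zeta_x\gamma(x)-\xi\Big|\le2^{-K-1}+(2K+1)4^{-K}\le2^{-K}.$$
Its entries are bounded in absolute value by an integer $Z=K^{O(1)}$ that does not depend on $\xi$.

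*The lists.* For each $x\le J$, put into $\mathbf d$ exactly $Z+\zeta_x$ copies of $x$, the same number of copies of $x+2$, and $2(Z-\zeta_x)$ copies of $x+1$. Let $\mathbf d^0$ be the list for $\zeta=0$. The two lists have the same sum, which is polynomial in $K$, and $F(\mathbf d)-F(\mathbf d^0)=\sum_x\zeta_x\gamma(x)$. ∎

### B.3 Proofs of Section 4.2.2

**Proof of Lemma 4.5.** Let $(a,b)$ be either pair, and let $(\alpha,\Delta,r)$ be in the allowed range. Put $\Theta=\Lambda-\tau\Delta$, so that
$$\exp\Theta=r\,\frac{(a+\alpha)^{a+\alpha}\,b^b}{a^a\,(b+\Delta)^{b+\Delta}}.$$
Every prime $q$ satisfies $|\mathrm{ord}_q(r)|\le G\log_2G$ and $|\mathrm{ord}_q(\exp\Theta)|=O(a\ln a)$.

We claim that if $(\alpha,\Delta)\ne(0,0)$, then $|\mathrm{ord}_q(\exp\Theta)|\ge a/2$ for some prime $q$. If $\alpha\ne0$, take $q=a$, which divides none of $a+\alpha$, $b$ and $b+\Delta$. If $\alpha=0$, take $q$ with $\mathrm{ord}_q(b)\ne\mathrm{ord}_q(b+\Delta)$. Its exponent has absolute value at least
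$$b-G^2\log_2(2a)-G\log_2G\ge a/2.$$
This proves the claim. In particular, $\Theta\ne0$ unless $(\alpha,\Delta,r)=(0,0,1)$.

Suppose that neither pair is separated. For $e=2,3$, choose a violating triple, with associated values $\Delta_e$, $\Theta_e$ and $|\Lambda_e|<\eta$. We construct a nonzero number $\Xi$ with $|\Xi|<2G^2\eta$ that does not involve $\tau$.

If some $\Delta_e=0$, take $\Xi=\Theta_e=\Lambda_e$. Otherwise take
$$\Xi=\Delta_3\Theta_2-\Delta_2\Theta_3=\Delta_3\Lambda_2-\Delta_2\Lambda_3.$$
This is nonzero, because some prime has an exponent in $\exp\Xi$ of absolute value at least $p^3/2-O(G^2p^2\ln p)>0$.

In both cases, $\Xi$ is a combination of at most ten logarithms with integer coefficients of size $G^{O(1)}$. At most two of the arguments are ratios of integers up to $G^G$. The others are integers of size $G^{O(1)}$. Fact A.4 gives
$$|\Xi|\ge\exp\big(-O(G^2\ln^{11}G)\big)>2G^2\eta,$$
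a contradiction. ∎

**Proof of Lemma 4.6.**

*Banzhaf value.* By definition,
$$2^{x+m}\beta(x)=\sum_{c=0}^x\binom xc\sum_k\delta(c,k).$$
Binomial inversion over $x=0,\dots,a$ gives $\sum_k\delta(a,k)$. So we take $\omega(c,k)=1$ if $c=a$, and $\omega(c,k)=0$ otherwise.

*Shapley value.* By definition,
$$\phi(x)=\sum_{c=0}^x\sum_k\binom xc\frac{(c+m-k)!\,(x-c+k)!}{(x+m+1)!}\,\delta(c,k).$$
Put $u(c,k)=\delta(c,k)\,(c+m-k)!\,k!/c!$. Then
$$\Psi(x):=\frac{(x+m+1)!}{x!}\,\phi(x)=\sum_{c=0}^x\sum_ku(c,k)\binom{x-c+k}{k}.$$
Let $\widetilde\Psi(x)$ be the same sum over $0\le c\le B$, with the binomial coefficients read as polynomials in $x$. It has degree at most $m$ and equals $\Psi(x)$ for $x\ge B$. We can thus interpolate it from $\phi(B),\dots,\phi(B+m)$.

Using $\binom{w-1-c+k}{k}=(-1)^k\binom{c-w}k$, we obtain
$$\widetilde\Psi(w-1)-\Psi(w-1)=\sum_{c=w}^B\sum_k(-1)^k\binom{c-w}{k}u(c,k).$$
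Multiplying by $w!/(w+m)!$ gives the required sum, with
$$\omega(c,k)=(-1)^k\,k!\binom{c-w}k\,\frac{(c-k+m)!}{(w+m)!}\,\frac{w!}{c!}.$$
This vanishes unless $c-k\ge w$. In particular, $\omega(a-1,\kappa)=0$. When $c-k\ge w$, the first fraction is an integer, and $c!/w!$ is prime to $p$ for $w\le c\le B$. So all the weights are $p$-integral. Finally, $\omega(a,\kappa)=(-1)^\kappa\kappa!\,w!/a!$ is nonzero modulo $p$. ∎

**Proof of Theorem 3.4.** Implied constants may depend on $\tau$. Apply Lemma 4.4 with $K=2G^3$, and fix $\nu$ distinct primes in $[K^{2C},2K^{2C}]$. Their product exceeds $3^{\nu/2}\ge\mathrm{pm}(\Gamma)$, and each of them exceeds $L$. By Corollary 4.2 and the Chinese remainder theorem, it suffices to compute $W(N)\bmod p$ for each of these primes $p$ and each $N\in\mathcal N$.

Fix $p$. We have $M_0\le\sqrt p$, $G^3\le p$ and $\ln p=O(\ln G)$. We use repeatedly that adding or removing one vote changes $\Phi$ by $O(\ln p)$ on profiles of size at most $p^4$.

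*Step 1: coarse padding.* For $e\in\{2,3\}$, choose a prime $a\in[p^e,2p^e]$ at distance more than $G^2$ from every multiple of $p$. This is possible because the interval contains $\Omega(p^e/\ln p)$ primes, while only $O(G^2p^{e-1})$ integers are excluded.

Consider the profile with $a$ correct votes, one label with $pd^0_j$ votes for each entry of $\mathbf d^0$, and $M$ further labels with $p$ votes each. Its slack is $|\mathbf c|(\tau-H)$, where $|\mathbf c|H=\sum_jc_j\ln(|\mathbf c|/c_j)$.

For $M=0$ we have $|\mathbf c|H=O(p^{3/2}\ln p)=o(a)$, so the slack is positive. For $pM\le a$, the slack is at most $3\tau a-pM\ln p$. Let $M$ be the least value for which the slack is negative. Then $M\ge1$ and $pM=O(a/\ln p)$. By minimality, the slack is $O(p\ln p)$ in absolute value.

Put $b=a+p(M+M_0)+\sigma$. By Lemma 4.5, the pair $(a,b)$ is separated for at least one choice of $e$. We keep that choice.

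*Step 2: fine padding.* For a list $\mathbf d$ with sum $M_0$, the *padding* consists of the $M$ labels with $p$ votes and one label with $pd_j$ votes for each $j$. Define the target slack
$$\Phi^*(\mathbf d)=\tau b-f(b)+f(a)+Mf(p)+\sum_jf(pd_j)+\ln T.$$
Step 1 and the bound $\ln T\le G\ln G$ give $|\Phi^*(\mathbf d^0)|=O(p\ln p)$. Since $f(pd)=pf(d)+df(p)$,
$$\Phi^*(\mathbf d)-\Phi^*(\mathbf d^0)=p\,\big(F(\mathbf d)-F(\mathbf d^0)\big).$$
Apply Lemma 4.4 to rationals within $2^{-K}$ of $(\pm\eta/2-\Phi^*(\mathbf d^0))/p$. These have absolute value $O(\ln p)\le K$. As $2p\,2^{-K}<\eta/2$, we obtain lists $\mathbf d^+$ and $\mathbf d^-$ with
$$-\eta<\Phi^*(\mathbf d^-)<0<\Phi^*(\mathbf d^+)<\eta.\tag{3}$$

Let $I^\pm$ consist of the padding for $\mathbf d^\pm$ and $L$ *graph labels* with $N$ votes each. Both sets have the same size $m=O(a/\ln p)$. Put
$$\kappa=LN-\sigma\in[1,G],\qquad w=a-\kappa,\qquad B=a+\lfloor G^2/2\rfloor.$$
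By the choice of $a$, the interval $(w,B]$ contains no multiple of $p$.

*Step 3: locating the rejected coalitions.* Consider a coalition with $c\ge w$ correct classifiers and profile $\mathbf g$ on the graph labels, which omits $t$ padding classifiers. Since $w>m$, the true label is its unique plurality winner. Its value is therefore $1$ if it is accepted, and $\rho$ otherwise.

By (3), the profile with $a$ correct votes, full padding and no graph votes has slack $O(G\ln G)$ in absolute value. The same bound holds for the profile with $w$ correct votes, full padding and graph votes $\mathbf g$, since at most $2G$ votes change.

Now regard $\Phi$ as a function of nonnegative real counts. On the region $c_1\ge w$, $\sum_{j\ge2}c_j\le m$, and for large $\nu$,
$$\frac{\partial\Phi}{\partial c_1}=\tau-\ln\frac{|\mathbf c|}{c_1}\ge\tau-\frac mw\ge\frac\tau2.$$
For $j\ge2$ and $c_j>0$, on the same region,
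$$\frac{\partial\Phi}{\partial c_j}=\tau-\ln\frac{|\mathbf c|}{c_j}\le\tau-\ln\frac wm\le-1.$$
Hence the slack of our coalition is at least
$$\frac\tau2(c-w)+t-O(G\ln G).$$
So the coalition can be rejected only if $c\le B$ and $t<p$.

For $c\ge w$, let $R^\pm(c,k)$ count the subsets of $I^\pm$ of size $m-k$ that are rejected when joined by $c$ correct classifiers. Then $V^\pm(c,k)=\binom mk-(1-\rho)R^\pm(c,k)$, and so
$$\delta^\pm(c,k)=(1-\rho)\big(R^\pm(c,k)-R^\pm(c+1,k)\big).\tag{4}$$
Both $R^\pm(c,k)$ and $\delta^\pm(c,k)$ vanish for $c>B$.

*Step 4: counting modulo $p$.* Group the subsets counted by $R^\pm(c,k)$ by their profiles. If a profile omits $t$ padding votes with $0<t<p$, then some label with $pd$ votes loses $j$ of them, where $0<j<p$. The number of subsets with this profile has the factor $\binom{pd}j$, which is divisible by $p$. Modulo $p$, only subsets that contain the entire padding remain.

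For such a subset, and for $w\le c\le B$, the slack is
$$\Phi^*(\mathbf d^\pm)+\Lambda\Big(c-a,\ \ c-a+|\mathbf g|-\sigma,\ \ T^{-1}\prod_jg_j^{g_j}\Big).$$
The triple lies in the range covered by separation. If it differs from $(0,0,1)$, then $|\Lambda|\ge\eta$, and by (3) the slack has the same sign for both paddings. The triple equals $(0,0,1)$ exactly when $c=a$ and $\mathbf g\in\mathcal S$. In that case $k=\kappa$, and the coalition is accepted for $\mathbf d^+$ and rejected for $\mathbf d^-$. Therefore, for all $c\ge w$,
$$R^-(c,k)-R^+(c,k)\equiv\begin{cases}W(N)&\text{if }(c,k)=(a,\kappa),\\0&\text{otherwise}\end{cases}\pmod p.\tag{5}$$

*Step 5: recovering $W(N)$.* Apply Lemma 4.6 to $I^+$ and $I^-$, and call the results $\Sigma^+$ and $\Sigma^-$. The weights are the same in both cases. By (4) and (5), the number $(\Sigma^--\Sigma^+)/(1-\rho)$ is $p$-integral, and
$$\frac{\Sigma^--\Sigma^+}{1-\rho}\equiv\big(\omega(a,\kappa)-\omega(a-1,\kappa)\big)W(N)=\omega(a,\kappa)\,W(N)\pmod p.$$
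As $\omega(a,\kappa)$ is invertible modulo $p$, this determines $W(N)\bmod p$.

*Size and advice.* There are polynomially many queries, each with $O(p^3)=\nu^{O(1)}$ classifiers. The advice consists of:

- the list $\mathbf d^0$ and the string from Lemma 4.4;
- an approximation of $\tau$ to within $4^{-K}$, which suffices for Step 2;
- the numbers $a$ and $M$ kept in Step 1, for each of the $\nu$ primes and each $\sigma\le G$.

It has polynomial length and depends on $\Gamma$ only through $\nu$. ∎

### B.4 Proofs for other reject options

Suppose classifier $i$ votes for $y_j$. A fraction $c_j/n_j$ of the coalitions with profile $\mathbf c$ contain $i$. Setting $\lambda_n(0)=\lambda_n(n+1)=0$, we get
$$\psi_i=\sum_{\mathbf c}v(\mathbf c)\Big[\frac{c_j}{n_j}\lambda_n(|\mathbf c|)-\Big(1-\frac{c_j}{n_j}\Big)\lambda_n(|\mathbf c|+1)\Big]\prod_k\binom{n_k}{c_k}.\tag{6}$$

**Proof of Theorem 3.5.** Process the labels one at a time, giving the choice of $c_k$ the weight $\binom{n_k}{c_k}$. The state records $c_1$, $c_j$, the total count, the two largest counts, the multiplicity of the largest count, and the sum of the values $\theta(c_k)$. There are polynomially many states. The final state determines $v(\mathbf c)$ and the bracket in (6), so dynamic programming evaluates the sum. ∎

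**Proof of Theorem 3.6.** For the upper bound, discard incorrect labels without votes. Use the same dynamic program, with a state that records $c_1$, $c_j$ and the multiset of nonzero counts chosen so far. This multiset is a partition of an integer at most $n$, so there are $2^{O(\sqrt n)}$ states.

For the lower bound, take a 3-CNF formula with variables $x_1,\dots,x_t$. Use $t+1$ correct classifiers and $t$ incorrect labels with $t$ votes each, so that $n=t^2+t+1$. A coalition defines an assignment in which $x_u$ is true exactly when some label receives $u$ votes. Accept the coalition if its largest count is $t+1$ and this assignment satisfies the formula. This reject option has a circuit of polynomial size.

Every assignment arises from some coalition whose largest count is $t+1$. Every accepted coalition contains all the correct classifiers and has value 1. Hence a correct classifier has index
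$$\rho\,\lambda_n(1)+(1-\rho)\sum_{S\text{ accepted}}\lambda_n(|S|).$$
This exceeds $\rho\,\lambda_n(1)$ exactly when the formula is satisfiable. An algorithm with running time $2^{o(\sqrt n)}z^{O(1)}$ would therefore decide 3-SAT in time $2^{o(t)}$. ∎
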